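\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Short Proof and a Correction of the Central Limit Theorem\\ for Data with Network Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stable central limit theorem for spatial mixingales of Kuersteiner (2019), in corrected form. A correction is unavoidable: an example satisfies all the stated hypotheses and has a two-point limit law. What is missing is negligibility of the largest block sum, which the original proof uses but derives incorrectly. With that condition restored, the theorem follows from one scalar inequality and two telescoping sums. No filtration, stopping time, truncation or earlier central limit theorem is needed. The restored condition is necessary whenever the largest normalized block sum is uniformly integrable, and it holds automatically for bounded statistics on sparse networks.
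\end{abstract}

\section{Introduction}

Inference in models of peer effects and network formation rests on sums of node level statistics, such as degrees or averages over peers. Which of these statistics are strongly dependent is itself determined by random characteristics of the nodes. Kuersteiner (2019), henceforth K19, describes such dependence by a mixingale condition relative to a random distance. The main result there, Theorem 4, is a stable central limit theorem (CLT).

Several approaches to CLTs of this kind are available. Bolthausen (1982) applies the method of Stein (1972) to mixing random fields, and Kojevnikov, Marmer and Song (2021) apply it to network data under covariance bounds. K19 instead cuts the sample into blocks, following Eberlein (1984), and treats the block sums as approximate martingale differences. The argument then follows McLeish (1974), Hall and Heyde (1980, Theorem 3.2) and Kuersteiner and Prucha (2013). It stops the sum of squares, factors the characteristic function, proves uniform integrability of a random product, and finally removes a bound on the limiting variance. One could shorten the text by centering the blocks and quoting a martingale CLT, for which Lachout (1985) shows that second moments are not needed. That only moves the work into the quoted result.

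This paper uses a feature that the martingale approach discards. A spatial mixingale has no direction, so each block sum is almost centered given \emph{all} the other blocks. Conditioning a summand on the remaining ones is an old idea, see Chen (1978), Nahapetian and Petrosian (1992), Jensen and K\"unsch (1994) and, with a random normalization, Comets and Jan\v{z}ura (1998). Here it is combined with the replacement scheme of Lindeberg (1922): each factor $e^{\ii y}$ of the characteristic function is exchanged for $e^{-y^2/2}$, with the same random $y$. The replacement errors are bounded by a second telescoping sum, so nothing has to be stopped or truncated. The resulting inequality, Proposition \ref{P1}, does not seem to have been recorded before.

Theorem 4 of K19 cannot be proved exactly as printed, because it is false (Example \ref{Ex}). Its proof relies on Lemma A.1 there, which asserts that the largest block sum is negligible. In the proof of that lemma the factor $n^{-(1+\delta/2)}$ is placed inside a $(2+\delta)$-th power, where $n^{-1/2}$ belongs. Theorem \ref{T} below therefore has negligibility as a hypothesis. Proposition \ref{P2} shows that, under uniform integrability, this excludes no case in which the conclusion is true. Proposition \ref{P3} derives the hypothesis from sparsity. The whole proof of the theorem is in Section \ref{A1} and uses neither of these two complements.

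\section{Spatial Mixingales}

The setting is that of K19. On a probability space $(\Omega,\mathcal F,P)$, let $\zeta$ collect the characteristics of the agents and let $v_{j,n}$ be a real statistic of agent $j$ in a network of size $n$. Write
\[
\mu_{j,n}=E[v_{j,n}],\qquad \tilde v_{j,n}=v_{j,n}-\mu_{j,n},\qquad S_n=\sum_{j=1}^n\tilde v_{j,n}.
\]
Proximity is measured by functions $g_{ij}=g_{ij}(\zeta)\in[0,1]$ satisfying
\begin{equation}
g_{ii}=1,\qquad g_{ij}=g_{ji},\qquad g_{ij}^{-1}\le g_{il}^{-1}+g_{lj}^{-1}. \label{tri}
\end{equation}
A fixed function $\Lambda$ on $[0,\infty)$, strictly decreasing from $\Lambda(0)=1$ to zero, converts distances to proximities. The $\sigma$-field $\mathcal B_{j,n}^k$ carries the statistics of agents at distance at least $k$ from $j$, that is, the variables $v_{l,n}1\{g_{jl}\le\Lambda(k)\}$ for $l\ne j$. The mixingale inequality is
\begin{equation}
\big\|E[\tilde v_{j,n}\mid\mathcal B_{j,n}^k]\big\|_{2,\zeta}\le c_j\,\psi_{j,k}(\zeta), \label{mix}
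\end{equation}
where the $c_j$ are constants and $\|x\|_{2,\zeta}=E[x^2\mid\zeta]^{1/2}$.

Let $\mathcal C$ be the $\sigma$-field of factors common to all agents, and let $\eta$ be $\mathcal C$-measurable. A sequence $Z_n$ converges to $N(0,\eta^2)$ $\mathcal C$-stably if
\[
E[\varsigma e^{\ii tZ_n}]\to E[\varsigma e^{-t^2\eta^2/2}]
\]
for every real $t$ and every bounded $\mathcal C$-measurable $\varsigma$.

\section{Central Limit Theory}\label{S3}

The blocks of K19 are formed as follows. Assume that almost surely $g_{ij}\ne g_{il}$ for $j\ne l$. Put $L_n=c_Jn^{3/4}$ and $R_n=c_Tn^{1/4-\epsilon}$ with $c_J,c_T,\epsilon>0$. Start from $I_0=\emptyset$ and $q_1=1$. Step $i$ selects a center $q_i\notin I_{i-1}$ and radii $k_n^i<h_n^i$ such that the ball and the shell
\[
\{j\le n: g_{q_ij}\ge\Lambda(k_n^i)\},\qquad \{j\le n:\Lambda(h_n^i)\le g_{q_ij}<\Lambda(k_n^i)\}
\]
contain $\lfloor L_n\rfloor$ and $\lfloor R_n\rfloor$ agents respectively, or one fewer. Their members outside $I_{i-1}$ form the block $J_i$ and the buffer $T_i$, and $I_i=I_{i-1}\cup J_i\cup T_i$. There are $N=O(n^{1/4})$ steps, with empty sets if the recursion ends early. The particular rule by which K19 selects the centers plays no role below. Let $J_0$ be the set of agents left over at the end, and define
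\[
X_{i,n}=\sum_{j\in J_i}\tilde v_{j,n},\qquad M_n=n^{-1/2}\max_{0\le i\le N}|X_{i,n}|.
\]

Two conventions are implicit in K19 and are adopted here. The fields in (\ref{mix}) contain $\mathcal C$, and they contain the events $\{l\in J_i\}$.\footnote{K19 uses the first in asserting that these fields contain the past of a filtration that starts from $\mathcal C$. The second is used in the proof of Lemma A.2 there, where the sum over a block is moved through a conditional expectation. It is automatic if the blocks are nonrandom, or if (\ref{mix}) is read under the law given $\zeta$. Under the latter reading the sequence $h_n'$ below may depend on $\zeta$: the bound (\ref{alpha}) is then obtained under that law and averaged.}

\begin{assumption}\label{As}
(i) $\sup_{j,n}|v_{j,n}|\le z(\zeta)$ with $E[z(\zeta)]<\infty$.\\
(ii) $n^{-1}\sum_{i=1}^NX_{i,n}^2\to_p\eta^2$, where $\eta$ is $\mathcal C$-measurable.\\
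(iii) $\sup_j\psi_{j,k}(\zeta)\le\psi_k(\zeta)$ and $\bar c=\sup_jc_j<\infty$.\\
(iv) There are numbers $h_n'$ such that $E[\psi_{h_n'}(\zeta)]=o(n^{-1/2})$ and, for large $n$ and every center $q_i$,
\[
1/\Lambda(h_n')\le 1/\Lambda(h_n^i)-1/\Lambda(k_n^i).
\]
\end{assumption}

These are Conditions (i), (ii), (iii) and (vi) in Theorem 4 of K19, with two relaxations. First, the envelope needs one moment instead of $2+\delta$. Second, the rate in (iv) is slower. The proof in K19 requires $E[\psi_{h_n'}^2]=O(n^{-1-\delta})$, which implies the rate in (iv) for every $\delta>0$. The statement there has $E[\psi_{h_n'}]=O(n^{-1+\delta})$, which implies it for $\delta<1/2$. That version is understood here with $\delta<1/2$. Some bound on $\delta$ must be intended, since $\delta\ge1$ would not restrict the dependence of bounded statistics at all.

The probabilistic content of the CLT is an inequality that holds for arbitrary integrable random variables.

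\begin{proposition}\label{P1}
Let $Y_0,\dots,Y_N$ be real and integrable, let $\mathcal H_j=\mathcal C\vee\sigma(Y_l:l\ne j)$, and put
\[
W=\sum_jY_j,\qquad Q=\sum_jY_j^2,\qquad M=\max_j|Y_j|,\qquad \alpha=\sum_jE\big|E[Y_j\mid\mathcal H_j]\big|.
\]
There is an absolute constant $K_0$ such that, for every real $t$ and every $\mathcal C$-measurable $\varsigma$ with $|\varsigma|\le1$,
\[
\big|E[\varsigma e^{\ii tW}]-E[\varsigma e^{-t^2Q/2}]\big|\le|t|\,\big(\alpha+K_0E[M]\big).
\]
\end{proposition}

Applied to the normalized block sums, it gives the main result.

\begin{theorem}\label{T}
Let Assumption \ref{As} hold and suppose that
\begin{equation}
E[M_n]\to0. \label{neg}
\end{equation}
Then $n^{-1/2}S_n\to_dN(0,\eta^2)$ $\mathcal C$-stably.
\end{theorem}

The variable $\eta$ may be unbounded and may vanish. Condition (\ref{neg}) asks for less than the proof in K19 uses. Lemma A.1 there asserts that $n^{-1/2}\max_{i\ge1}|X_{i,n}|$ tends to zero in probability and is bounded in $L_2$. The set $J_0$ is treated there as one more buffer of size $O(R_n)$, which would make $X_{0,n}$ negligible by (i). Together these assertions imply (\ref{neg}). There is also a converse, in the spirit of Feller's converse to Lindeberg's theorem.

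\begin{proposition}\label{P2}
Let Assumption \ref{As} hold and let $M_n$ be uniformly integrable, as is the case when $\sum_{i=0}^NE[X_{i,n}^2]=O(n)$. Then the conclusion of Theorem \ref{T} holds if and only if (\ref{neg}) holds.
\end{proposition}

\section{Network Models}

Assumption \ref{As} limits the dependence between blocks, but it allows a tight cluster of agents to dominate a single block.

\begin{example}\label{Ex}
For $m\ge1$ call $A_m=\{4^m+1,\dots,4^m+2^m\}$ a cluster. Fix $\theta_j\in(0,1)$ such that $1,\theta_1,\theta_2,\dots$ are linearly independent over the rationals. Put $\zeta_j=-3m+\theta_j$ if $j\in A_m$, and $\zeta_j=3r+\theta_j$ if $j$ is the $r$-th agent belonging to no cluster. Let
\[
g_{ij}=(1+|\zeta_i-\zeta_j|)^{-1},\qquad\Lambda(k)=(1+k)^{-1},
\]
let $\epsilon<1/4$, let $\mathcal C$ be trivial, and let $\xi=\pm1$ with equal probabilities. For $n\ge6$ take the largest $m$ with $A_m\subset\{1,\dots,n\}$ and set
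\[
v_{j,n}=n^{1/2}2^{-m}\,\xi\,1\{j\in A_m\}.
\]
Then all hypotheses of Theorem 4 in K19 hold, with bounded statistics, $\eta=1$, and $\psi_{h_n'}=0$ for large $n$. Assumptions 1 and 2 of K19 hold as well. Yet $n^{-1/2}S_n=\xi$ for all $n\ge6$.
\end{example}

The example does not depend on the conventions of Section \ref{S3}, on the reading of the mixingale rate, or on the rule for selecting centers. It works because about $n^{1/2}$ agents share one neighborhood. If neighborhoods are no larger than a buffer, then (\ref{neg}) need not be assumed for bounded statistics.

\begin{proposition}\label{P3}
Let (iii) and (iv) of Assumption \ref{As} hold. Suppose that, with nonrandom bounds, $|\tilde v_{j,n}|\le K$, $|J_0|=O(n^{3/4})$, and each neighborhood
\[
B_j=\{j\}\cup\{l\le n:g_{jl}>\Lambda(h_n')\}
\]
has at most $b_n=O(n^{1/4-\gamma})$ members for some $\gamma>0$. Then (\ref{neg}) holds.
\end{proposition}

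\section{Conclusion}

The CLT for spatial mixingales requires a negligibility condition on the block sums, and with that condition it requires no martingale theory. The mixingale inequality centers each block given all the others, and this allows a direct comparison of the characteristic function with its Gaussian counterpart. As in K19, convergence of the sum of squared block sums remains a high level condition to be checked in each model.

\appendix
\numberwithin{equation}{section}
\section{Appendix}

\subsection{Proof of the Central Limit Theorem}\label{A1}

\begin{proof}[Proof of Proposition \ref{P1}]
By scaling take $t=1$. There is a constant $K_0$ such that
\begin{equation}
|e^{\ii y}-e^{-y^2/2}-\ii y|\le K_0\,|y|\,(1-e^{-y^2/2})\qquad\text{for all real }y. \label{scalar}
\end{equation}
Indeed, the left side divided by $|y|(1-e^{-y^2/2})$ is continuous for $y\ne0$, with limit $1/3$ at zero and $1$ at infinity. Put
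\[
G_j=\prod_{l<j}e^{-Y_l^2/2}\prod_{l>j}e^{\ii Y_l}.
\]
Both of the following sums telescope:
\[
\sum_j(e^{\ii Y_j}-e^{-Y_j^2/2})\,G_j=e^{\ii W}-e^{-Q/2},\qquad
\sum_j(1-e^{-Y_j^2/2})\,|G_j|=1-e^{-Q/2}\le1.
\]
Hence (\ref{scalar}) gives
\[
\Big|e^{\ii W}-e^{-Q/2}-\ii\sum_jY_jG_j\Big|\le K_0M.
\]
Since $\varsigma G_j$ is $\mathcal H_j$-measurable and bounded by one, $\sum_j|E[\varsigma Y_jG_j]|\le\alpha$. Multiplying by $\varsigma$ and taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T}]
Take $Y_i=n^{-1/2}X_{i,n}$, $0\le i\le N$, in Proposition \ref{P1}, so that $M=M_n$.

First, different blocks are far apart. Let $j\in J_i$ with $i\ge1$, and let $l$ lie in a later block or in $J_0$. Then $l\notin I_i$, so (\ref{tri}) and (iv) give
\[
g_{jl}^{-1}\ge g_{q_il}^{-1}-g_{q_ij}^{-1}\ge1/\Lambda(h_n^i)-1/\Lambda(k_n^i)\ge1/\Lambda(h_n').
\]
By symmetry, $g_{jl}\le\Lambda(h_n')$ whenever $j$ and $l$ lie in different sets among $J_0,\dots,J_N$. On the event $\{j\in J_i\}$ the other block sums therefore involve only statistics carried by $\mathcal B_{j,n}^{h_n'}$. So, with $s_i$ the sign of $E[Y_i\mid\mathcal H_i]$, the variable $\sum_is_i1\{j\in J_i\}$ is $\mathcal B_{j,n}^{h_n'}$-measurable, and it is bounded by one. By (\ref{mix}), (iii) and (iv),
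\begin{equation}
\alpha=\sum_iE[s_iY_i]=n^{-1/2}\sum_{j=1}^nE\Big[\tilde v_{j,n}\sum_is_i1\{j\in J_i\}\Big]\le\bar c\,n^{1/2}E[\psi_{h_n'}(\zeta)]\to0. \label{alpha}
\end{equation}

Next, the buffers contain at most $NR_n=O(n^{1/2-\epsilon})$ agents, so by (i)
\begin{equation}
E|n^{-1/2}S_n-W|\le2E[z(\zeta)]\,n^{-1/2}NR_n\to0. \label{buf}
\end{equation}
Finally, $Q\to_p\eta^2$ by (ii) and $|Y_0|\le M_n$. Proposition \ref{P1}, (\ref{neg}) and bounded convergence now give
\[
E[\varsigma e^{\ii tn^{-1/2}S_n}]=E[\varsigma e^{-t^2Q/2}]+o(1)\to E[\varsigma e^{-t^2\eta^2/2}].\qedhere
\]
\end{proof}

\subsection{Proofs for the Negligibility Condition}

\begin{proof}[Proof of Proposition \ref{P2}]
Only necessity remains. Keep the notation of the last proof. The bounds (\ref{alpha}) and (\ref{buf}) did not use (\ref{neg}), so $\alpha\to0$ and $W\to_dN(0,\eta^2)$ $\mathcal C$-stably. Fix $t>0$ and put
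\[
y_j=tY_j,\qquad U=\sum_{j\ge1}y_j^2,\qquad\Delta=t^2\eta^2-U\to_p0.
\]
Sums and products below run over indices at least one, and $K$ denotes absolute constants.

Repeat the telescoping with $b(y)=1\{|y|\le1\}\cos y$ in place of $e^{-y^2/2}$, now with $G_j=e^{\ii y_0}\prod_{l<j}b(y_l)\prod_{l>j}e^{\ii y_l}$. Since $1-b(y)\ge\min(1,y^2)/3$,
\begin{equation}
\sum_j(e^{\ii y_j}-b(y_j))G_j=e^{\ii tW}-e^{\ii y_0}\prod_jb(y_j),\qquad\sum_j\min(1,y_j^2)|G_j|\le3. \label{tel}
\end{equation}
As $|e^{\ii y}-b(y)-\ii y|\le2|y|\min(1,y^2)$, it follows that $|\sum_jy_jG_j|\le2+6tM_n$.

Choose a smooth, compactly supported $f$ with $yf(y^2)=\sin y$ for $|y|\le1$, and let $D(x)=\sum_jy_jf(y_j^2+x)G_j$. Because $f$, $f'$ and $f''$ are bounded,
\[
|f(u+x)-f(u)-f(x)+f(0)|\le K\min(1,u)\min(1,|x|)\qquad\text{for }u\ge0.
\]
Together with (\ref{tel}) and the bound on $\sum_jy_jG_j$, this yields
\[
|D(x)-D(0)|\le K(1+tM_n)\min(1,|x|).
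\]
Thus $E|D(\Delta)-D(0)|\to0$. Also $D(0)$ is uniformly integrable, because $D(x)=0$ for large $x$.

Let $A=\{t^2\eta^2<1\}\in\mathcal C$. The variable $y_j^2+\Delta$ does not involve $y_j$ and is $\mathcal H_j$-measurable. Hence $|E[1_AD(\Delta)]|\le Kt\alpha$, and so $E[1_AD(0)]\to0$. Put $A'=A\cap\{U\le1\}$, so that $P(A\setminus A')\to0$. On $A'$ the first sum in (\ref{tel}) equals $\ii D(0)$. Taking real parts and using the stable limit of $W$ gives
\[
E\Big[1_{A'}\Big(e^{-U/2}-\cos y_0\prod_j\cos y_j\Big)\Big]\to0.
\]
For $|y|\le1$ one has $0\le\cos y\le\exp(-y^2/2-y^4/12)$. The integrand is therefore nonnegative, and on $A'\cap\{tM_n\le1\}$ it is at least $e^{-1/2}(1-e^{-t^4M_n^4/12})$. Consequently, for every $\varepsilon>0$,
\[
\limsup_nP(M_n>\varepsilon)\le P(t^2\eta^2\ge1)+t\sup_nE[M_n].
\]
Letting $t\downarrow0$ shows $M_n\to_p0$, and uniform integrability gives (\ref{neg}).
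\end{proof}

\begin{proof}[Proof of Proposition \ref{P3}]
The argument removes one neighborhood at a time, as in Stein (1972). Put $a=n^{1/2-\gamma/4}$ and
\[
F(s)=\sum_{i=0}^NE\big[|X_{i,n}|1\{|X_{i,n}|>s\}\big].
\]
For $s\ge a$ let $\phi$ be the odd function that is zero on $[0,s+a]$, one on $[s+2a,\infty)$, and linear in between. For $j\in J_i$ let $V_j=\sum_{l\in J_i\cap B_j}\tilde v_{l,n}$. For large $n$, $|V_j|\le Kb_n\le a$, and so
\[
|\phi(X_{i,n})-\phi(X_{i,n}-V_j)|\le\frac{Kb_n}{a}1\{|X_{i,n}|>s\}\le\frac{Kb_n}{a^2}|X_{i,n}|1\{|X_{i,n}|>s\}.
\]
The variable $\sum_i1\{j\in J_i\}\phi(X_{i,n}-V_j)$ is $\mathcal B_{j,n}^{h_n'}$-measurable and bounded by one. By (\ref{mix}) and $|J_i|=O(n^{3/4})$, uniformly in $s\ge a$,
\begin{align*}
F(s+2a)&\le E\Big[\sum_i\sum_{j\in J_i}\tilde v_{j,n}\phi(X_{i,n})\Big]\\
&\le\bar c\,nE[\psi_{h_n'}(\zeta)]+O(n^{3/4}b_na^{-2})F(s)=o(n^{1/2})+O(n^{-\gamma/2})F(s).
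\end{align*}
Start from $F(a)\le Kn$ and iterate a fixed number $r>1/\gamma$ of times. This gives $F((2r+1)a)=o(n^{1/2})$. Hence
\[
n^{1/2}E[M_n]\le(2r+1)a+F((2r+1)a)=o(n^{1/2}).\qedhere
\]
\end{proof}

\subsection{Proof for the Example}

\begin{proof}[Proof of Example \ref{Ex}]
Condition (\ref{tri}) is clear, and the choice of the $\theta_j$ rules out ties. The statistics have mean zero and $S_n=n^{1/2}\xi$. Since $n<4^{m+1}+2^{m+1}\le5\cdot4^m$, they are bounded by $3$. This gives Condition (i) and the moment bounds in Assumption 2 of K19.

All nonzero statistics belong to one cluster, whose diameter is less than one. For $k>1$, therefore, either $v_{j,n}=0$ or $\mathcal B_{j,n}^k$ is trivial. So (\ref{mix}) and Condition (iii) hold with $c_j=1$ and $\psi_{j,k}=\psi_k=3\cdot1\{k\le1\}$. At most $i^{1/2}$ agents lie within distance one of agent $i$. The series in Assumption 1 of K19 is thus at most $3\sum_ii^{-3/2}\log^2(i+1)<\infty$.

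Among the first $n$ agents, $O(n^{1/2})$ are clustered, and they lie within distance $O(\log n)$ of $q_1=1$. For large $n$ they all belong to $J_1$. Then $X_{1,n}=n^{1/2}\xi$ and every other block sum is zero, so Condition (ii) holds with $\eta=1$.

It remains to check that the shells are wide. The first shell contains no clustered agent. Every later center lies outside $J_1$, and so has at least $(1-o(1))L_n$ unclustered agents to its left. A ball around it that reached the negative axis would contain at least $(2-o(1))L_n>L_n+R_n$ agents. Hence every shell consists of at least $R_n-2$ unclustered agents. These are at least two units apart and lie in two intervals of length $h_n^i-k_n^i$. Therefore
\[
1/\Lambda(h_n^i)-1/\Lambda(k_n^i)=h_n^i-k_n^i\to\infty
\]
uniformly in $i$. For large $n$ the choice $h_n'=2$ is admissible and gives $\psi_{h_n'}=0$, as does any larger admissible choice. This verifies Condition (vi) of K19.
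\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. \emph{Annals of Probability} 10, 1047--1050.

Chen, L. H. Y. (1978). Two central limit problems for dependent random variables. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 43, 223--243.

Comets, F. and M. Jan\v{z}ura (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. \emph{Journal of Applied Probability} 35, 608--621.

Eberlein, E. (1984). Weak convergence of partial sums of absolutely regular sequences. \emph{Statistics and Probability Letters} 2, 291--293.

Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Jensen, J. L. and H. R. K\"unsch (1994). On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes. \emph{Annals of the Institute of Statistical Mathematics} 46, 475--486.

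Kojevnikov, D., V. Marmer and K. Song (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222, 882--908.

Kuersteiner, G. M. (2019). Limit theorems for data with network structure. arXiv:1908.02375.

Kuersteiner, G. M. and I. R. Prucha (2013). Limit theory for panel data models with cross sectional dependence and sequential exogeneity. \emph{Journal of Econometrics} 174, 107--126.

Lachout, P. (1985). A note on the martingale central limit theorem. \emph{Commentationes Mathematicae Universitatis Carolinae} 26, 637--640.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift} 15, 211--225.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability} 2, 620--628.

Nahapetian, B. S. and A. N. Petrosian (1992). Martingale-difference Gibbs random fields and central limit theorem. \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.} 17, 105--110.

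Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability} 2, 583--602.

\endgroup
\end{document}
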